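\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\mm}{mm}
\def \bC {\mathbb{C}}
\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \cA {\mathcal{A}}
\def \cB {\mathcal{B}}
\def \cE {\mathcal{E}}
\def \cF {\mathcal{F}}
\def \cG {\mathcal{G}}
\def \cH {\mathcal{H}}
\def \cO {\mathcal{O}}
\def \cT {\mathcal{T}}
\def \NN {\mathcal{NN}}
\def \one {\mathbf{1}}

\begin{document}
\title{An elementary proof of the minimax rates for deep ReLU networks on spectral Barron classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
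\maketitle

\begin{abstract}
We revisit regression with deep ReLU networks when the target is a spectral Barron function of smoothness $s>0$ in dimension $d$. Ma and Yang recently proved that, up to logarithmic factors, $S$ nonzero parameters give uniform error $S^{-\frac12-\frac sd}$, least squares converges at the rate $n^{-\frac{d+2s}{2d+2s}}$, and no estimator does better. We give a short, self-contained proof of these three statements. The networks come from one exact bisection identity, with no emulation of products or polynomials. The risk bound comes from one exponential moment, with no chaining or localization. The lower bound needs no entropy estimate. The proof also reduces the depth from $\cO((\log S)^2)$ to $\cO(\log S)$ and removes the logarithmic factor from the minimax lower bound.
\end{abstract}

\section{Introduction}

Deep ReLU networks approximate and learn functions of classical smoothness at nearly optimal rates \citep{yarotsky,schmidthieber}, but the exponents in these rates tend to zero as the dimension grows. Since the work of \citet{barron}, a standard way around this obstacle has been to assume that the Fourier transform of the target has a finite moment. Write $\cF g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$, extended to tempered distributions as usual, and let $\Omega=[0,1]^d$. For $s>0$, the spectral Barron norms are
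\[
\|g\|_{\cB^s(\bR^d)}:=\int_{\bR^d}(1+|\xi|)^s|\cF g(\xi)|\,d\xi,\qquad
\|f\|_{\cB^s(\Omega)}:=\inf_{g|_\Omega=f}\|g\|_{\cB^s(\bR^d)}.
\]
Let $\cB^s_1(\Omega)$ be the set of real-valued $f$ with $\|f\|_{\cB^s(\Omega)}\le1$. By Fourier inversion, these functions are bounded by $1$.

\citet{siegelxu} proved that sums of $N$ cosines approximate this class at the rate $N^{-1/2-s/d}$ in $L^2(\Omega)$, and \citet{msx} obtained the same rate in the uniform norm up to a factor $\sqrt{\log N}$. Deep ReLU approximation of Barron-type classes by means of sawtooth functions was studied in \citep{bresler,liaoming,lmy,suv}. Recently, \citet{mayang} showed that deep ReLU networks match the cosine rate for every $s>0$ and attain the minimax rate $n^{-\frac{d+2s}{2d+2s}}$ in regression, both up to logarithmic factors.

Their proof draws on several substantial results. The approximation step combines the lattice expansion of \citet{siegelxu}, the theorem of \citet{msx}, and the cosine networks of \citet{perekrestenko}, which are built on the approximate multiplication of \citet{yarotsky}. The estimation step uses Dudley's entropy integral, a localized uniform law \citep{wainwright} and an oracle inequality of \citet{yangzhou}. The lower bound feeds upper and lower entropy estimates for $\cB_1^s(\Omega)$ into the method of \citet{yangbarron}.

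In this paper, we prove the same theorems without any of these results. Apart from basic analysis and probability, we use only Carath\'eodory's theorem on convex hulls and the inequalities of Hoeffding and Pinsker. The proof has three parts.

\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item We discretize the Fourier integral directly and replace each cosine by its piecewise linear interpolant. A ReLU block of fixed size halves the mesh of the interpolant exactly, so there are no errors to propagate through the layers. This gives the approximation theorem with logarithmic depth (Theorem \ref{thm:app}).

\item We bound one exponential moment of the empirical excess loss. It accounts at once for the random design, the unbounded noise and the truncation of the estimator. A union bound over rounded networks then gives the learning rate (Theorem \ref{thm:rate}).

\item We test the signs of Fourier coefficients one at a time, as in Assouad's method. This gives the minimax lower bound with no logarithmic loss (Theorem \ref{thm:lower}).
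\end{enumerate}

Section \ref{main} states the theorems. Section \ref{app} constructs the networks, and Section \ref{gen} proves the two statistical bounds. The origins of the ideas are indicated where they are used. We write $A\lesssim A'$ or $A=\cO(A')$ if $A\le CA'$, and $A\asymp A'$ if also $A'\lesssim A$. The constant $C$ may depend on $d$, $s$ and the constants in the hypotheses, but not on the target function or the design distribution. The norm $\|\cdot\|_\infty$ of a function is its supremum norm on $\Omega$.

\section{Main results}\label{main}

We work in the setting of \citet{mayang}. The data are $n\ge2$ independent and identically distributed pairs
\[
Y_i=f_0(X_i)+\eta_i,\qquad X_i\sim\mu,\qquad i=1,\dots,n,
\]
where $\mu$ is any probability measure on $\Omega$, and $\eta_i$ is centered and independent of $X_i$. The estimator is a least squares solution, assumed to exist,
\begin{equation}\label{ls}
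\widehat f_n\in\argmin_{f\in\cH_n}\sum_{i=1}^n(f(X_i)-Y_i)^2 .
\end{equation}
The class $\cH_n$ will consist of ReLU networks. With $\sigma(t)=\max\{t,0\}$ acting on each coordinate, a network of depth $L$ is a function $\phi$ given by
\[
\phi_0(x)=x,\qquad \phi_{\ell+1}=\sigma(A_\ell\phi_\ell+b_\ell)\quad(0\le\ell<L),\qquad \phi=A_L\phi_L+b_L .
\]
Its parameters are the entries of the weights $A_\ell$ and the biases $b_\ell$. The class $\NN(W,L,S,B)$ consists of the real-valued networks on $\Omega$ with depth $L$, at most $W$ neurons in each hidden layer, and at most $S$ nonzero parameters, all in $[-B,B]$. Since $\sigma(x)=x$ on $\Omega$, if $W\ge d$ we can increase the depth of a network at a cost of $d$ parameters per layer.

\begin{theorem}\label{thm:app}
Fix $s,B>0$. For every $f_0\in\cB_1^s(\Omega)$ and every integer $N\ge2$, there is $f^*\in\NN(W,L,S,B)$ with $W\lesssim N$, $L\lesssim\log N$ and $S\lesssim N\log N$ such that
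\[
\|f^*-f_0\|_\infty\lesssim\cE_N:=N^{-\frac12-\frac sd}\sqrt{\log N}.
\]
\end{theorem}

Given $\varepsilon\in(0,1)$, take $N=\lceil C(\varepsilon^{-2}\log(2/\varepsilon))^{\frac d{d+2s}}\rceil$ with a large constant $C$. The error is then at most $\varepsilon$, and
\[
W\lesssim\varepsilon^{-\frac{2d}{d+2s}}\Big(\log\frac2\varepsilon\Big)^{\frac d{d+2s}},\qquad
L\lesssim\log\frac2\varepsilon,\qquad
S\lesssim\varepsilon^{-\frac{2d}{d+2s}}\Big(\log\frac2\varepsilon\Big)^{\frac{2d+2s}{d+2s}} .
\]
This is Theorem 2.1 of \citet{mayang}, with one logarithm saved in both $L$ and $S$.

For the regression problem, we assume that for some $c_\eta\ge1$ and $q>0$,
\begin{equation}\label{noise}
\bP(|\eta_i|>c_\eta t^q)\le e^{-t},\qquad\forall t>1 .
\end{equation}
Let $\cT_1f=\max\{-1,\min\{f,1\}\}$. The next statement is Theorem 2.4 of \citet{mayang}. The implied constants in the choice of architecture are arbitrary.

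\begin{theorem}\label{thm:rate}
Let $f_0\in\cB_1^s(\Omega)$ with $s>0$, and suppose that \eqref{noise} holds. Define $\widehat f_n$ by \eqref{ls} with $\cH_n=\NN(W_n,L_n,S_n,B_n)$, where
\[
W_n\asymp n^{\frac d{2d+2s}}(\log n)^{-\frac{5d}{2d+2s}},\quad
L_n\asymp(\log n)^2,\quad
S_n\asymp n^{\frac d{2d+2s}}(\log n)^{\frac{4s-d}{2d+2s}},\quad B_n\asymp1 .
\]
Put $r_n=n^{-\frac{d+2s}{2d+2s}}(\log n)^{\frac{7d+12s}{2d+2s}}$. There is a constant $C$ such that, for every $\rho\ge1$, with probability at least $1-e^{-\rho}-2e^{-nr_n}$,
\[
\|\cT_1\widehat f_n-f_0\|_{L^2(\mu)}^2\le C(\rho+\log n)^{2q}\,r_n .
\]
\end{theorem}

The power of $n$ cannot be improved. The following bound sharpens Theorem 2.5 of \citet{mayang}, which has $n(\log n)^{1+2s/d}$ in place of $n$.

\begin{theorem}\label{thm:lower}
Let $s>0$, let $\mu$ be uniform on $\Omega$, and let the noise be Gaussian with variance $\varsigma^2>0$. There is $c=c(d,s,\varsigma)>0$ such that every measurable estimator $\widehat f$ satisfies
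\[
\sup_{f_0\in\cB_1^s(\Omega)}\bE\|\widehat f-f_0\|_{L^2(\Omega)}^2\ge c\,n^{-\frac{d+2s}{2d+2s}} .
\]
\end{theorem}

\citet{mayang} also give two lower bounds on the approximation error. These play no role in the minimax result, and we do not revisit them.

\section{Approximation error}\label{app}

We first approximate $f_0$ by a short sum of cosines, and then turn each cosine into a narrow network.

\subsection{Sums of cosines}

The following statement is essentially due to \citet{msx}. We give a direct proof from classical ideas. Treating low frequencies accurately and sparsifying the rest appears in \citet{devore}, and the sampling step is Maurey's argument, as in \citet{barron}. For the low frequencies we use a positive quadrature rule in the manner of \citet{tchakaloff}. Such rules were combined with Taylor expansion for Fourier features by \citet{dao}.

For $\lambda=(\xi,\theta)\in\bR^d\times[0,2\pi]$, write $\psi_\lambda(x)=\cos(2\pi\xi\cdot x+\theta)$.

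\begin{lemma}\label{lem:sum}
Let $f_0\in\cB_1^s(\Omega)$, $N\ge2$ and $T=N^{\frac1d+\frac1{2s}}$. There are $\cO(N)$ points $\lambda_j=(\xi_j,\theta_j)$ with $|\xi_j|\le T$, and weights $a_j\ge0$ with $\sum_ja_j\le2$, such that $\|f_0-\sum_ja_j\psi_{\lambda_j}\|_\infty\lesssim\cE_N$.
\end{lemma}

\begin{proof}
Choose an extension $g$ of $f_0$ with $\|g\|_{\cB^s(\bR^d)}\le2$. Let $\nu$ be the image of the measure $|\cF g(\xi)|d\xi$ under $\xi\mapsto(\xi,\arg\cF g(\xi))$. Taking real parts in the inversion formula gives
\[
f_0=\int\psi_\lambda\,d\nu\quad\text{on }\Omega,\qquad\int(1+|\xi|)^sd\nu\le2 .
\]
Put $R=N^{1/d}$ and split the integral into three ranges. We discard the first. We replace each of the others, if it has positive mass, by a finite sum with the same mass.

\emph{The range $|\xi|>T$} has mass at most $2T^{-s}=2N^{-1/2-s/d}$.

\emph{The range $R<|\xi|\le T$} has mass $A\le2N^{-s/d}$. Draw $\lambda_1,\dots,\lambda_N$ independently from the normalized restriction of $\nu$, and give each the weight $A/N$. The error is $AZ$, where $Z=\frac1N\sum_j\psi_{\lambda_j}-\bE\psi_{\lambda_1}$. Hoeffding's inequality for averages of independent variables in $[-1,1]$ states that $\bP(|Z(x)|>v)\le2e^{-Nv^2/2}$. Take a $1/(NT)$-dense grid in $\Omega$ with $N^{\cO(1)}$ points. By a union bound, some draw satisfies $|Z|\lesssim\sqrt{(\log N)/N}$ on the grid. Since $Z$ is $4\pi T$-Lipschitz, the same bound holds on $\Omega$. Hence $\|AZ\|_\infty\lesssim\cE_N$.

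\emph{The range $|\xi|\le R$} has mass at most $2$. Let $m=\lceil4\pi e\sqrt dR\rceil$, and let $P_\lambda$ be the Taylor polynomial of $\psi_\lambda$ at the origin of order $m-1$. Since $m!\ge(m/e)^m$,
\[
\|\psi_\lambda-P_\lambda\|_\infty\le(2\pi\sqrt dR)^m/m!\le2^{-m}.
\]
These polynomials form a compact set in a space of dimension at most $m^d$. By Carath\'eodory's theorem, the mean of a probability measure on such a set is a convex combination of $m^d+1\lesssim N$ of its points. Thus $\int_{|\xi|\le R}P_\lambda\,d\nu=\sum_ja_jP_{\lambda_j}$ with $\cO(N)$ terms, where $|\xi_j|\le R$, $a_j\ge0$ and $\sum_ja_j=\nu(|\xi|\le R)$. Replacing $P$ by $\psi$ on both sides costs at most $4\cdot2^{-m}$, which is $\cO(\cE_N)$ because $m\ge N^{1/d}$.
\end{proof}

\subsection{Cosines by bisection}

We now compute the piecewise linear interpolant of $e^{it}$ on $2^k$ intervals with $2k$ layers. The closest precedents we know are the exact realizations of dyadic interpolants of $t^2$ by \citet{yarotsky} and of subdivision iterates by \citet{refinable}. The successive rotations are reminiscent of the CORDIC algorithm \citep{volder}.

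The idea is to view $t$ as the center of two masses $\alpha,\beta$ at the ends of an interval. Move the mass $\min\{\alpha,\beta\}$ from each end to the midpoint. The center does not change and one end becomes empty, so the interval has been halved. Three slots, used cyclically, let a network do this without deciding which end is empty.

\begin{lemma}\label{lem:cos}
For every $D>0$ and integer $k\ge1$, there is a ReLU network $\Phi:\bR\to\bR$ of depth $2k$ such that
\[
|\Phi(u)-\cos(Du)|\le2^{1-k}D,\qquad u\in[-1,1].
\]
Its width and parameters are bounded by an absolute constant, and only its first layer has biases.
\end{lemma}

\begin{proof}
For real $x,y$, consider the minmod function
\[
\mm(x,y):=\min\{\sigma(x),\sigma(y)\}-\min\{\sigma(-x),\sigma(-y)\}.
\]
Extend it to $\bC=\bR^2$ by acting on real and imaginary parts separately. Then
\begin{equation}\label{mm}
\mm(\alpha\zeta,\beta\zeta)=\min\{\alpha,\beta\}\,\zeta,\qquad\alpha,\beta\ge0,\quad\zeta\in\bC .
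\end{equation}
Say that $z=(z_0,z_1,z_2)\in\bC^3$ \emph{encodes $t$ at scale $h$} if it is a cyclic shift of
\begin{equation}\label{code}
\big(\alpha e^{ia},\ \beta e^{i(a+h)},\ 0\big),\qquad\text{where }\alpha,\beta\ge0,\quad\alpha+\beta=1,\quad t=a+\beta h .
\end{equation}
In this case $|z_0+z_1+z_2-e^{it}|\le h$, because $t\in[a,a+h]$. With $w=e^{ih/2}$ and indices modulo $3$, define $F_h(z)=z'$ by
\[
y_r=\mm(wz_r,\bar wz_{r+1}),\qquad z'_{-r}=z_r-\bar wy_r-wy_{r-1}+2y_{r+1}.
\]

We claim that if $z$ encodes $t$ at scale $h$, then $z'$ encodes $t$ at scale $h/2$. A cyclic shift of $z$ shifts $z'$ in the opposite direction, so we may assume that $z$ is the vector \eqref{code}. Let $\gamma=\min\{\alpha,\beta\}$. By \eqref{mm}, we have $y_0=\gamma e^{i(a+h/2)}$ and $y_1=y_2=0$. Therefore
\[
z'=\big((\alpha-\gamma)e^{ia},\ 2\gamma e^{i(a+h/2)},\ (\beta-\gamma)e^{i(a+h)}\big).
\]
The masses $\alpha-\gamma$, $2\gamma$, $\beta-\gamma$ at the points $a$, $a+h/2$, $a+h$ are nonnegative, sum to $1$ and have center $t$. The first or the last of them is zero. This proves the claim.

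The vector $(\frac{1-u}2e^{-iD},\frac{1+u}2e^{iD},0)$ is affine in $u$ and encodes $Du$ at scale $2D$. Apply $F_h$ for $h=2D,D,\dots,2^{2-k}D$, and let $\Phi(u)$ be the real part of the sum of the three resulting entries. The claim gives the error bound.

Finally, $x=\sigma(x)-\sigma(-x)$ for all $x$, and $\min\{x,y\}=\sigma(x)-\sigma(x-y)$ for $x,y\ge0$. So $F_h$ is a network of fixed size with two hidden layers and no biases. Its weights are bounded independently of $h$, since $|w|=1$. When we compose the blocks, we merge adjacent affine maps of bounded size, and the parameters stay bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:app}]
Take $a_j,\xi_j,\theta_j$ and $T$ from Lemma \ref{lem:sum}. Apply Lemma \ref{lem:cos} with $D=2\pi(\sqrt dT+1)$ and $k=\lceil\log_2(DN^{1/2+s/d})\rceil\lesssim\log N$, and set
\[
f^*(x)=\sum_ja_j\,\Phi\Big(\frac{2\pi\xi_j\cdot x+\theta_j}D\Big).
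\]
For $x\in\Omega$ the arguments of $\Phi$ lie in $[-1,1]$. So $f^*$ is within $4N^{-1/2-s/d}$ of $\sum_ja_j\psi_{\lambda_j}$, and $\|f^*-f_0\|_\infty\lesssim\cE_N$. Running the $\cO(N)$ copies of $\Phi$ in parallel gives width $\cO(N)$, depth $2k$ and $\cO(Nk)$ nonzero parameters, all bounded by an absolute constant $B_0$.

If $B<B_0$, fix an integer $K\ge B_0/B$. Divide the first layer by $K$ and multiply the output layer by $K$. This leaves $f^*$ unchanged, since only the first layer has biases. Then replace every hidden neuron by $K^2$ copies, with outgoing weights divided by $K^2$. All parameters are now bounded by $B_0/K\le B$, and the size has grown by a constant factor.
\end{proof}

\section{Generalization error}\label{gen}

Subsection \ref{rates} proves Theorem \ref{thm:rate}, and Subsection \ref{optimality} proves Theorem \ref{thm:lower}.

\subsection{Convergence rates}\label{rates}

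A finite set $\cG$ is a \emph{$\delta$-cover} of $\cH$ if every $f\in\cH$ satisfies $\|f-g\|_\infty\le\delta$ for some $g\in\cG$. We need one standard count; see \citet[Lemma 5]{schmidthieber} or \citet[Lemma 21]{nakada}. We include its proof.

\begin{lemma}\label{lem:cover}
Let $W\ge d$ and $K=(W+1)(B+1)$. The class $\NN(W,L,S,B)$ has a $1/n$-cover $\cG$ with $\log|\cG|\lesssim SL\log(Kn)$.
\end{lemma}

\begin{proof}
Pad all hidden layers to width $W$ with zeros, and round every parameter towards zero to a multiple of $\delta$. By induction, the entries of $\phi_\ell$ are bounded by $K^\ell$ on $\Omega$, before and after rounding. The largest change $e_\ell$ in layer $\ell$ therefore satisfies $e_0=0$ and $e_{\ell+1}\le Ke_\ell+\delta K^{\ell+1}$. So the output changes by at most $(L+1)K^{L+1}\delta$, and we choose $\delta$ to make this $1/n$. A rounded network is described by $S$ pairs of a position and a value. There are at most $(L+1)K^2$ positions and $2B/\delta+1$ values, which gives the bound.
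\end{proof}

The next lemma is the whole probabilistic argument. Bounding the risk through exponential moments of the empirical excess loss goes back to \citet{barroncover}; see also \citet{zhang}. Here we compute the moment on the event that the noise is bounded. We do not condition on that event or truncate the noise, so the noise stays centered.

\begin{lemma}\label{lem:oracle}
Suppose that $\|f_0\|_\infty\le1$, that some $f^*\in\cH_n$ satisfies $\|f^*-f_0\|_\infty\le\varepsilon\le1$, and that $\cG$ is a $1/n$-cover of $\cH_n$. Let $M\ge1$ satisfy $\bE\eta_1^2\le M^2$. For every $t>0$, with probability at least $1-n\bP(|\eta_1|>M)-2e^{-t}$,
\[
\|\cT_1\widehat f_n-f_0\|_{L^2(\mu)}^2\le12\varepsilon^2+\frac{64M^2}n\big(\log|\cG|+t+1\big).
\]
\end{lemma}

\begin{proof}
Let $\cA$ be the event $\max_i|\eta_i|\le M$. For a function $g$, write $h=g-f_0$ and
\[
\Delta(g):=\sum_{i=1}^n\big((g(X_i)-Y_i)^2-\eta_i^2\big)=\sum_{i=1}^n\big(h(X_i)^2-2\eta_ih(X_i)\big).
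\]

\textbf{Step 1.} The exponential moment. For $u\in\bR$ and $|y|\le M$, convexity gives $e^{uy/2}\le\cosh\frac{uM}2+\frac yM\sinh\frac{uM}2$. The square of the right side is nonnegative for all real $y$, so it dominates $\one_{|y|\le M}\,e^{uy}$. Since $\bE\eta_1=0$ and $\bE\eta_1^2\le M^2$,
\[
\bE\big[\one_{|\eta_1|\le M}\,e^{u\eta_1}\big]\le\cosh^2\tfrac{uM}2+\sinh^2\tfrac{uM}2=\cosh(uM)\le e^{u^2M^2/2}.
\]
Apply this conditionally on $X_i$ with $u=\mp h(X_i)/(2M^2)$. By independence, for every fixed $g$,
\begin{equation}\label{moment}
\bE\Big[\one_\cA\exp\Big(\pm\frac{\Delta(g)}{4M^2}\Big)\Big]\le\Big(\bE\exp\frac{(1\pm2)\,h(X_1)^2}{8M^2}\Big)^n .
\end{equation}

\textbf{Step 2.} The union bound. With the plus sign and $g=f^*$, the right side of \eqref{moment} is at most $\exp(3n\varepsilon^2/(8M^2))$. With the minus sign, it is at most $\exp(-n\|\cT_1g-f_0\|_{L^2(\mu)}^2/(16M^2))$, because $|\cT_1g-f_0|\le\min\{|h|,2\}$ and $e^{-v}\le1-v/2$ for $v\in[0,1]$. By Markov's inequality, the following bounds hold on $\cA$ outside an event of probability at most $2e^{-t}$:
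\begin{align}
\Delta(f^*)&\le\tfrac32n\varepsilon^2+4M^2t,\label{plus}\\
n\|\cT_1g-f_0\|_{L^2(\mu)}^2&\le4\Delta(g)+16M^2(\log|\cG|+t),\qquad\forall g\in\cG.\label{minus}
\end{align}

\textbf{Step 3.} Rounding the estimator. Choose $g\in\cG$ with $\|g-\widehat f_n\|_\infty\le1/n$. On $\cA$, the residuals of $f^*$ are at most $M+\varepsilon\le2M$ in absolute value. By \eqref{ls} and the Cauchy--Schwarz inequality, $\frac1n\sum_i|\widehat f_n(X_i)-Y_i|\le2M$. Hence
\[
\Delta(g)\le\Delta(\widehat f_n)+4M+1/n\le\Delta(f^*)+5M .
\]
Together with \eqref{plus} and \eqref{minus}, this gives
\[
n\|\cT_1g-f_0\|_{L^2(\mu)}^2\le6n\varepsilon^2+20M+16M^2(\log|\cG|+2t).
\]
It remains to use $\|\cT_1\widehat f_n-f_0\|_{L^2(\mu)}^2\le2\|\cT_1g-f_0\|_{L^2(\mu)}^2+2/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The squared error never exceeds $4$, so we may assume that $n$ is large. Apply Theorem \ref{thm:app} with $B=\inf_nB_n$ and $N=\lfloor cW_n\rfloor$, where the constant $c>0$ is small enough that the width is at most $W_n$. The network $f^*$ has depth $\cO(\log n)\le L_n$. Extended to depth $L_n$, it has $\cO(W_n\log n+L_n)$ nonzero parameters, which is less than $S_n\asymp W_n(\log n)^2$. Thus $f^*\in\cH_n$. Its error $\varepsilon$ and the cover from Lemma \ref{lem:cover} satisfy
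\[
\varepsilon^2\lesssim W_n^{-1-\frac{2s}d}\log n\asymp r_n,\qquad
\log|\cG|\lesssim S_nL_n\log n\asymp\frac{nr_n}{\log n}.
\]
By \eqref{noise}, $\bE\eta_1^2$ is bounded in terms of $c_\eta$ and $q$. Take
\[
M=\max\big\{c_\eta(\rho+\log n)^q,\ (\bE\eta_1^2)^{1/2}\big\}\lesssim(\rho+\log n)^q .
\]
Then $n\bP(|\eta_1|>M)\le e^{-\rho}$, and Lemma \ref{lem:oracle} with $t=nr_n$ gives the theorem.
\end{proof}

\begin{remark}
The architecture in Theorem \ref{thm:rate} is deeper than necessary. Let $N\asymp(n/(\log n)^2)^{\frac d{2d+2s}}$, and let $W_n$, $L_n$, $S_n$ be sufficiently large constant multiples of $N$, $\log N$, $N\log N$. The same proof with $t=N(\log n)^3$ lowers the exponent of $\log n$ in $r_n$ from $\frac{7d+12s}{2d+2s}$ to $\frac{4d+6s}{2d+2s}$.
\end{remark}

\subsection{Optimality}\label{optimality}

Like \citet{klusowski}, \citet{siegelxu} and \citet{mayang}, we build hard instances from orthogonal sinusoids. We apply the argument of \citet{assouad} to all sign patterns, so no packing or covering is needed. Pinsker's inequality \citep[Lemma 2.5]{tsybakov} is used in the form $\int\min\{p,p'\}\ge1-\sqrt{D_{\mathrm{KL}}(p\|p')/2}$, where $p,p'$ are probability densities and $D_{\mathrm{KL}}(p\|p')=\int p\log(p/p')$.

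\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $R=\lceil n^{\frac1{2d+2s}}\rceil$ and $\Lambda=\{1,\dots,R\}^d$. The functions $\varphi_\omega(x)=\sqrt2\cos(2\pi\omega\cdot x)$, $\omega\in\Lambda$, are orthonormal in $L^2(\Omega)$. Fix $\chi\in C_c^\infty(\bR^d)$ equal to $1$ on $\Omega$. Modulation translates the Fourier transform, and $1+|\xi\pm\omega|\le(1+|\xi|)(1+|\omega|)$. Hence
\[
\|\varphi_\omega\|_{\cB^s(\Omega)}\le\|\chi\varphi_\omega\|_{\cB^s(\bR^d)}\le\sqrt2(1+|\omega|)^s\|\chi\|_{\cB^s(\bR^d)}\le C_0R^s
\]
for some $C_0=C_0(d,s)$. With $\tau=\min\{1/C_0,\varsigma/2\}R^{-d-s}$, all the functions
\[
f_a=\tau\sum_{\omega\in\Lambda}a_\omega\varphi_\omega,\qquad a\in\{-1,1\}^\Lambda,
\]
belong to $\cB_1^s(\Omega)$. Let $p_a$ be the density of the data when $f_0=f_a$, and let $\bE_a$ be the corresponding expectation. If $a$ and $a'$ differ only at $\omega$, then
\[
D_{\mathrm{KL}}(p_a\|p_{a'})=\frac n{2\varsigma^2}\|f_a-f_{a'}\|_{L^2(\Omega)}^2=\frac{2n\tau^2}{\varsigma^2}\le\frac12,
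\]
so $\int\min\{p_a,p_{a'}\}\ge1/2$. We may assume that $\widehat f\in L^2(\Omega)$ almost surely, since otherwise its risk is infinite. Put $\widehat c_\omega=\langle\widehat f,\varphi_\omega\rangle$. As $(y-\tau)^2+(y+\tau)^2\ge2\tau^2$ for all $y$,
\[
\bE_a(\widehat c_\omega-\tau a_\omega)^2+\bE_{a'}(\widehat c_\omega-\tau a'_\omega)^2\ge2\tau^2\int\min\{p_a,p_{a'}\}\ge\tau^2 .
\]
Thus, for each $\omega$, the average of $\bE_a(\widehat c_\omega-\tau a_\omega)^2$ over all $a$ is at least $\tau^2/2$. Summing over $\omega$ and using Bessel's inequality, we obtain
\[
\max_a\bE_a\|\widehat f-f_a\|_{L^2(\Omega)}^2\ge\frac{R^d\tau^2}2\gtrsim R^{-d-2s}\gtrsim n^{-\frac{d+2s}{2d+2s}}.\qedhere
\]
\end{proof}

\end{document}
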